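# The Value of Higher-Order Moments in Learning Hidden Tree-Structured Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise correlations of a tree-structured Ising model determine all of its moments, even after the variables pass through a known binary symmetric channel. We ask whether measuring the higher moments nevertheless saves samples. For a hidden Markov chain with unknown order and couplings of size $\beta$, every even order saves a further power of $e^\beta$, and we find these powers exactly. When moments of order up to $D$ are known to within their standard errors, ordering the chain away from its ends takes an effective sample size $\Theta(e^{(2+2^{2-D})\beta})$. The exponents $3,\ 9/4,\ 33/16,\dots$ lie between the $4$ of the known Chow–Liu guarantee and the $2$ of the noiseless problem. Raw noisy samples attain the exponent $2$. On short chains, no function of the exact empirical moments of bounded order improves on $4$. Finally, for any tree with $p$ vertices, $\lambda$ leaves and couplings of size $\beta$, exact recovery takes $\Theta(e^{2\beta}\log p+e^{4\beta}\log\lambda)$ samples, up to an additive $O(\beta e^{4\beta})$.

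## 1. Introduction

Let $X\in\{-1,+1\}^p$ follow a zero-field Ising model on an unknown tree. We observe copies of $Y$, obtained by flipping each coordinate of $X$ independently with probability $q\in(0,1/2)$. Nikolakakis, Kalogerias and Sarwate (2021), henceforth NKS, analyzed the Chow–Liu algorithm in this model. When all couplings have a large magnitude $\beta$, their guarantee is $O(e^{4\beta}\log p)$ samples, against $O(e^{2\beta}\log p)$ without noise (Bresler and Karzand, 2020). They also proved an analogue of Isserlis' theorem, which expresses every moment through the pairwise correlations.

Higher moments therefore look redundant. Without noise they are, since the empirical correlations form a sufficient statistic. With noise that argument fails, and we ask: *how much of the loss from $e^{2\beta}$ to $e^{4\beta}$ can be recovered by measuring moments of order $D$?*

### 1.1 A Motivating Example

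In genetic mapping, the markers along a chromosome form a binary Markov chain of unknown order, and genotyping errors act as a channel. Dense markers mean large $\beta$. Some methods use spanning trees of two-point statistics (Wu et al., 2008), and others use multipoint likelihoods (Lander and Green, 1987). Our results quantify the gap between two-point and multipoint information.

### 1.2 Related Work

The bound of NKS is the best previous upper bound we know for these models. Their lower bound grows like $e^{2\beta}$ up to a factor $\beta$, and they suggest that a more elaborate algorithm might approach it at low temperature. Nikolakakis et al. (2019) prove that Chow–Liu is optimal in a worst-case sense for certain hidden models. Tandon et al. (2020) give its exact error asymptotics on homogeneous trees. The later learners of Boix-Adserà et al. (2021) and Choo et al. (2023) also work from pairwise correlations.

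In phylogenetics, Roch (2010) showed that averaging many distances can match the best known sample bounds when branch lengths are bounded away from zero. Our order-two statistic uses this averaging idea, in a regime where branch lengths tend to zero. Ding et al. (2019) show that distant neighbors help to recover a hidden order from independent edge weights. Koehler and Mossel (2022) study polynomial degree in root reconstruction, and Jayakumar et al. (2026) study learning noiseless Ising models from limited statistics. We know of no earlier determination of the dependence on $D$.

### 1.3 Statement of Contributions

- We give matching bounds for every even order $D$ and every distance from the ends of the chain (Theorems 1 and 2).
- We give an efficient algorithm that places all but $O(\beta)$ vertices of the chain from an optimal $O(e^{2\beta}\log p)$ noisy samples (Theorem 3).
- We prove a nearly quadratic separation between raw samples and arbitrary functions of the empirical moments (Theorem 4).
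- We show that on a general tree the factor $e^{4\beta}$ is governed by the number of leaves (Theorem 5).

### 1.4 Notation

The noise level $q$ is fixed. Put

$$c=1-2q,\qquad R=\frac{1-q}{q},\qquad \epsilon=\frac1{1+e^{2\beta}}.$$

Positive constants $C$ and $\kappa$ depend only on $q$ and may change between lines. We assume $\beta\ge C$. The distance in the tree is $d(u,v)$. For a multilinear polynomial $F$, we write $\partial_SF$ for its derivative in all the variables of $S$.

### 1.5 Summary of the Results

The table gives the cost of ordering a long chain away from its ends, without logarithmic factors in $p$. The rows for moments refer to the model of Section 2.3.

| Information used | Cost |
|---|---|
| Chow–Liu (NKS) | $O(e^{4\beta})$ |
| Moments of order 2 | $\Theta(e^{3\beta})$ |
| Moments of order 4 | $\Theta(e^{9\beta/4})$ |
| Moments of even order $D$ | $\Theta(e^{(2+2^{2-D})\beta})$ |
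| Raw noisy samples | $\Theta(e^{2\beta})$ |

## 2. Preliminaries and Problem Statement

### 2.1 Hidden Trees at Low Temperature

All couplings have magnitude $\beta$, and the learner knows $\beta$ and $q$. We may take the couplings to be positive. Indeed, estimate all correlations to within $c^2/4$. The estimates of magnitude at least $c^2/2$ have the correct sign and include every edge, so they tell us which variables to negate.

A *wall* is an edge whose hidden endpoints disagree. Edges are walls independently with probability $\epsilon$, and $\mathbb E\,Y_uY_v=c^2(1-2\epsilon)^{d(u,v)}$ for $u\ne v$.

### 2.2 Recovery at a Given Depth

On a chain, let $r(u)\in\{1,\dots,p\}$ be the position of vertex $u$. Edge $t$ joins positions $t$ and $t+1$. Define the clipping operation

$$[x]_m=\min\{\max\{x,m\},\,p+1-m\}.$$

For $1\le m\le p/4$, *recovery at depth $m$* means returning the map $u\mapsto[r(u)]_m$, up to reflection. This identifies the first $m$ and last $m$ vertices as sets and places every other vertex exactly. Depth one is exact recovery.

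### 2.3 Moment Procedures

A *query* of a function $f$ at *precision $N$* returns any number within $\sqrt{\operatorname{Var}f(Y)/N}$ of $\mathbb Ef(Y)$. This is the standard error from $N$ samples, as in variance-sensitive statistical queries (Feldman, 2017).

An *order-$D$ procedure* adaptively queries any number of polynomials of degree at most $D$. It must succeed for all admissible answers, with probability at least $2/3$ if it is randomized. The odd part of a polynomial has mean zero and is uncorrelated with the even part, so we take $D$ even.

## 3. Main Results

### 3.1 Structure Learning from Moments

Put $k=D-1$ and

$$A=\max_{0\le j\le k}\big(\epsilon\,m^{k-j}\big)^{-1/2^j}.$$

Then $A\ge1$, and

$$A\prod_{i=1}^k\min\{A^{2^{i-1}},m\}=\min_{0\le j\le k}A^{2^j}m^{k-j}=\frac1\epsilon.\tag{1}$$

**Theorem 1 (Sufficient precision).** *Let $\beta\ge CD$ and $p\ge32\epsilon^{-1/2}$. An order-$D$ procedure with precision $(CD)^DA/\epsilon$ recovers the chain at depth $m$. It can be run on $(CD)^D(A/\epsilon)\log(p/\delta)$ samples with failure probability at most $\delta$, in polynomial time for fixed $D$.*

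**Theorem 2 (Necessary precision).** *Let $P$ be the observed law of a chain, and let $P'$ be the law after exchanging the vertices at positions $m$ and $m+1$. Every polynomial $f$ of degree at most $D$ satisfies*

$$(\mathbb E_Pf-\mathbb E_{P'}f)^2\le C^D\,\frac{\epsilon}{A}\operatorname{Var}_Pf.\tag{2}$$

*Consequently, no order-$D$ procedure with precision at most $C^{-D}A/\epsilon$ recovers the chain at depth $m$.*

For $m=1$ we have $A=1/\epsilon$, so higher moments do not help at the very ends. For $m\ge\epsilon^{-1/2}$, the maximum is attained at $j=k$, and

$$A/\epsilon=\epsilon^{-1-2^{1-D}}\asymp e^{(2+2^{2-D})\beta}.$$

In particular, precision $O(e^{2\beta})$ requires $D\ge(1-o(1))\log_2\beta$.

### 3.2 Structure Learning from Raw Samples

**Theorem 3.** *If $C\beta\le m\le p/4$, a polynomial-time algorithm recovers the chain at depth $m$ from $Ce^{2\beta}\log(p/\delta)$ samples with probability at least $1-\delta$. For every $m\le p/4$, success probability $2/3$ requires*

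$$n\ge\kappa\big(e^{2\beta}\log p+R^{-m}e^{4\beta}\big).$$

### 3.3 Exact Empirical Moments

The next bound places no restriction on how the moments are used.

**Theorem 4.** *Suppose a function of the empirical moments of order at most $D$ of $n$ samples recovers the chain at some depth $m\le p/4$ with probability $2/3$. Then*

$$n\log(n+1)\ge\frac1{9\epsilon^2}\Big(\frac{q^2}{4p^3}\Big)^D.$$

Take $\beta\ll p=e^{o(\beta)}$ and $m=\lfloor p/4\rfloor$. Moments of any fixed order then require $e^{(4-o(1))\beta}$ samples, whereas $e^{(2+o(1))\beta}$ raw samples suffice.

### 3.4 General Trees

**Theorem 5.** *Let $T$ have $p\ge3$ vertices and $\lambda$ leaves. An estimator that does not depend on $T$ recovers it with probability $2/3$ from*

$$C\big(e^{2\beta}\log p+e^{4\beta}(\beta+\log\lambda)\big)$$

*samples. Any estimator that recovers every relabelling of $T$ with probability $2/3$ needs $\kappa(e^{2\beta}\log p+e^{4\beta}\log\lambda)$ samples.*

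The bounds match when $\lambda\ge e^\beta$ or $\log p\ge\beta e^{2\beta}$. Thus the rate of NKS is optimal for trees with $p^{\Omega(1)}$ leaves. For large $p$, the noiseless rate is attainable exactly when $\log\lambda=O(e^{-2\beta}\log p)$.

## 4. Discussion

### 4.1 Theorems 1 and 2: A Sketch of the Proof

To order two neighbors $u$ and $v$, we correlate $Y_u-Y_v$ with a detector of a wall between them. The signal is of order $\epsilon$. The simplest detector is a difference of averages over two windows of length $\ell$. Its second moment is about $1/\ell$ when no wall is present. With probability about $\epsilon\ell$, an unrelated wall falls in the windows and makes it of order one. Balancing the two gives $N\asymp\epsilon^{-3/2}$.

A product of $k$ detectors of equal length gives only $\epsilon^{-1-1/D}$. Different lengths do better, because the short windows suppress the false alarms of the long ones. For $\ell_1\le\dots\le\ell_k$, the second moment is about

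$$\sum_{j=1}^k\frac{\epsilon\,\ell_j}{\ell_1\cdots\ell_{j-1}}+\frac1{\ell_1\cdots\ell_k}.\tag{3}$$

All terms agree when $\ell_j=A^{2^{j-1}}$ and $A^{2^k}=1/\epsilon$.

For the converse, we slide the wall away from $u$ and $v$. An interpolation formula recovers any detector of degree $k$ from its derivatives at $k+1$ wall positions, and the noise charges each derivative to the variance. The same lengths appear.

### 4.2 Scope of the Results

All results assume couplings of equal magnitude. Theorem 2 concerns procedures that rely on moments only up to their standard errors, and it has no factor $\log p$. Theorem 4 removes that restriction but is informative only on short chains. The estimator of Theorem 5 runs in time polynomial in $p$, but not in $e^\beta$.

## 5. Conclusion

Under noise, moments that are algebraically redundant carry statistical information, and no bounded order captures all of it. It remains to find the order-$D$ rate for an edge of an arbitrary tree, and to remove the additive term in Theorem 5.

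## Appendix A. Preliminaries and Outline of Proof

This appendix collects the common tools. Appendices B to F prove Theorems 1 to 5 in order.

**Lemma 6.** *Let $F$ be multilinear, $f(y)=F(y/c)$ and $\gamma=c^{-2}-1$. Then*

$$\mathbb E[f(Y)\mid X=x]=F(x),\qquad \mathbb E[f(Y)^2\mid X=x]=\sum_S\gamma^{|S|}\,\partial_SF(x)^2.$$

*Proof.* Expand $F$ around $x$. Given $X=x$, the variables $Y_i/c-x_i$ are independent and centered, with variance $\gamma$. ∎

**Lemma 7.** *In any tree, exchange the labels of the endpoints of an edge that has $m$ vertices on one side. The two observed laws satisfy*

$$d_{\rm TV}(P,P')\le\epsilon,\qquad \mathrm{KL}(P'\|P)\le\min\{2R^2\epsilon,\ 4R^m\epsilon^2\}.$$

*Proof.* Condition on whether the edge is a wall. This gives $P=(1-\epsilon)P_0+\epsilon P_1$ and $P'=(1-\epsilon)P_0+\epsilon P_1'$, which proves the first bound.

Changing one coordinate of $y$ changes its probability under any of these laws by a factor at most $R$. Both $P_1$ and $P_1'$ arise from $P_0$ by negating $m$ coordinates. Hence $|P-P'|/P\le\min\{R^2,2\epsilon R^m\}$. Now use $\mathrm{KL}(P'\|P)\le\sum(P-P')^2/P$. ∎

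**Lemma 8.** *In any tree, let $H\le2\epsilon^{-1/2}$. Querying all $Y_uY_v$ at precision $N$ gives estimates with*

$$|\hat d(u,v)-\min\{d(u,v),H\}|\le(c^2\epsilon\sqrt N)^{-1}.$$

*Proof.* On $[0,H]$, the function $x\mapsto c^2(1-2\epsilon)^x$ has slope at most $-c^2\epsilon$. Project each answer onto its range and invert. ∎

**From queries to samples.** By Chebyshev's and Hoeffding's inequalities, a median of $O(\log(1/\delta))$ means of $\lceil4N\rceil$ samples answers a query at precision $N$ with probability $1-\delta$. We use fresh samples in each round of queries. A procedure with $\mathrm{poly}(p)$ queries, whose rounds have precisions $N_1,N_2,\dots$, therefore needs $O(\log(p/\delta)\sum_i\lceil N_i\rceil)$ samples.

## Appendix B. Proof of Theorem 1

We refine a coarse order in rounds, as in multistage noisy sorting (Mao et al., 2018). Since $A$ is constant for $m\ge\epsilon^{-1/2}$, we may assume $m\le\lceil\epsilon^{-1/2}\rceil$. Let $L_0$ be the power of two in $[\epsilon^{-1/2},2\epsilon^{-1/2})$. Then

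$$\max\{40,\ m/24\}\le L_0\le\min\{p/16,\ 2\epsilon^{-1/2}\}.\tag{4}$$

For each power of two $L\le L_0$, put

$$m_L=\max\{1,m-24L\},\qquad r_L(u)=[r(u)]_{m_L}.$$

We construct integer estimates with $|\hat r_L-r_L|<L$, for $L=L_0,L_0/2,\dots,1$. The last estimate equals $r_1$, which determines the required answer.

It suffices to orient all pairs so that those with $|r_L(u)-r_L(v)|\ge L$ are correct. Indeed, set

$$\hat r_L(u)=\big[1+\#\{v\text{ placed before }u\}\big]_{m_L}.$$

If $r_L(u)-L\ge m_L$, the first $r_L(u)-L$ vertices are placed before $u$, so $\hat r_L(u)>r_L(u)-L$. Otherwise clipping gives the same inequality. The upper bound is symmetric.

### B.1 The Initial Order

Put $s=L_0/40$. Lemma 8, with $N=C/\epsilon$, estimates $\min\{d,L_0\}$ to within $s$.

Choose a maximal set of *anchors* whose pairwise estimates exceed $4s$. Anchors are more than $3s$ apart. Assign every other vertex to an anchor with estimate at most $4s$, hence at distance at most $5s$. Consecutive anchors are then at most $11s$ apart.

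The estimate for a nonconsecutive pair of anchors exceeds the estimate for each consecutive pair between them. The minimum spanning tree of the anchors is therefore their true path. Fix its direction and sort all vertices by anchor. Every pair at distance more than $10s$ is correctly oriented, which gives $\hat r_{L_0}$.

### B.2 Windows

Suppose $L\ge2$ and $\hat r_\ell$ is available for all powers of two $\ell\in[L,L_0]$. Pairs with $|\hat r_L(u)-\hat r_L(v)|\ge2L$ are correctly oriented by $\hat r_L$. Call any other pair *relevant* if $|r_{L/2}(u)-r_{L/2}(v)|\ge L/2$. We test all remaining pairs, but only relevant pairs need to be oriented correctly. If a test is undefined, we orient the pair arbitrarily.

Put $a=\hat r_L(u)$. We describe the case $a\le(p+1)/2$; the other case is its mirror image. Let $\Lambda$ be the largest power of two not exceeding $\max\{L,m/24\}$. For powers of two $\ell\in[L,\Lambda]$, define

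$$I_\ell=\{i:|\hat r_\ell(i)-a|\le5\ell\},\qquad J_\ell=\{i:5\ell<\hat r_\ell(i)-a\le8\ell\},$$

$$w_\ell(x)=\frac1{|I_\ell|}\sum_{i\in I_\ell}x_i-\frac1{|J_\ell|}\sum_{i\in J_\ell}x_i.$$

Let $Z_\ell$ be the segment of positions at distance less than $9\ell$ from $a$. It has fewer than $18\ell$ edges.

**Lemma 9.** *For a relevant pair, the following hold.*

1. *The disjoint sets $I_\ell$ and $J_\ell$ each have at least $\ell$ elements. They lie in $Z_\ell$, as do $u$ and $v$.*
2. *Fewer than $4L$ edges lie between $u$ and $v$. Suppose one of them, $t$, is the only wall of $x$ in $Z_\Lambda$, with spin $\sigma$ on its left. Then $w_\ell(x)=2\sigma\phi_\ell(t)$, where $\phi_\ell(t)$ is the fraction of $I_\ell$ to the left of $t$.*
3. *At least $L/4$ of these edges, called good, have $\phi_\ell(t)\ge1/48$ for every $\ell$.*

*Proof.* By relevance, at least $L/2$ edges $t$ between $u$ and $v$ satisfy $m_{L/2}\le t\le p-m_{L/2}$. Fix one. Both $r_L(u)$ and $r_L(v)$ are less than $3L$ from $a$, so $|t-a|<3L$.

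Either $m_\ell=1$ or $m_\ell\le m_{L/2}-12\ell$. Thus $r_\ell(i)=r(i)$ whenever either number is less than $12\ell$ from $t$. In particular, $u$ and $v$ are not clipped at scale $L$, and $d(u,v)<4L$.

It also follows that $I_\ell$ contains all positions within $4\ell$ of $a$, and only positions less than $6\ell$ from $a$. Likewise, $J_\ell$ contains $[a+6\ell,a+7\ell]$, which exists by (4), and lies in $(a+4\ell,a+9\ell)$. This proves parts 1 and 2.

Finally, $\phi_\ell(t)\ge\min\{t,\ell\}/(12\ell)$. At least $L/4$ of the edges above satisfy $t\ge\max\{L/4,m_{L/2}\}$. This maximum is at least $\Lambda/4$, because $m_{L/2}\ge m/2$ when $L<m/24$. Part 3 follows. ∎

### B.3 The Statistic

**Lemma 10.** *Let $F$ be the multilinear polynomial that agrees on the cube with a product of linear forms $\prod_{i=1}^D\langle a_i,x\rangle$, and let $f(y)=F(y/c)$. Then*

$$\mathbb E[f(Y)^2\mid X=x]\le(CD)^D\prod_{i=1}^D\big(\langle a_i,x\rangle^2+\|a_i\|_2^2\big).$$

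*Proof.* Parametrize the cube by $x_v(1-2z_v)$ with $z_v\in\{0,1\}$. Let $\|H\|$ be the Euclidean norm of the coefficients $H_S$ of a multilinear polynomial in $z$. The coefficients of $F$ are $\pm2^{|S|}\partial_SF(x)$.

Multiplying $H$ by $b_0+\sum_vb_vz_v$ gives the coefficients

$$b_0H_S+H_S\sum_{v\in S}b_v+\sum_{v\in S}b_vH_{S\setminus\{v\}}.$$

If $\deg H<D$, Cauchy–Schwarz bounds their norm by $(|b_0|+2\sqrt D\,\|b\|_2)\|H\|$. The $i$th factor has $b_0=\langle a_i,x\rangle$ and $\|b\|_2=2\|a_i\|_2$. Induct on the factors and apply Lemma 6. ∎

Put $b=\max\{L,A\}$. Let $\ell_i$ be the largest power of two not exceeding $\min\{b^{2^{i-1}},\Lambda\}$. Query the polynomial $f$ that Lemma 10 associates with

$$F(x)=(x_u-x_v)\prod_{i=1}^kw_{\ell_i}(x).$$

**Mean.** Suppose $u$ is to the left of $v$. The value $F(X)$ vanishes unless a wall lies between them. If this wall $t$ is the only one in $Z_\Lambda$, then $F(X)=2^D\prod_i\phi_{\ell_i}(t)\ge0$, because $D$ is even. The event that there is also a second wall has probability at most $4L\epsilon\cdot18\Lambda\epsilon$, and $|F|\le2^D$. Therefore

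$$\mathbb Ef\ge2^D\epsilon L\Big(\frac{1-18\Lambda\epsilon}{4\cdot48^k}-72\Lambda\epsilon\Big)\ge C^{-D}\epsilon L.$$

Here we used $\Lambda\epsilon\le2e^{-\beta}$ and $\beta\ge CD$. If $v$ is on the left, the same bound holds for $-\mathbb Ef$.

**Second moment.** If $Z_\ell$ has no wall, then $w_\ell(X)=0$, and its factor in Lemma 10 is at most $2/\ell$. Every factor is always at most $6$. Split according to the first $j$, if any, for which $Z_{\ell_j}$ contains a wall. This bounds $\mathbb Ef^2$ by $(CD)^D$ times expression (3).

The definition of the lengths gives $\ell_j\le2^{j-1}b\,\ell_1\cdots\ell_{j-1}$. Also $\ell_i\ge\min\{A^{2^{i-1}},m\}/48$, so (1) gives $\ell_1\cdots\ell_k\ge48^{-k}/(\epsilon A)$. Hence

$$\mathbb Ef^2\le(CD)^D\epsilon b\le(CD)^D\epsilon AL.$$

At precision $(CD)^DA/(\epsilon L)$, the sign of the answer therefore orients every relevant pair correctly. These precisions sum geometrically over the rounds, which proves both claims of Theorem 1. ∎

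## Appendix C. Proof of Theorem 2

### C.1 An Interpolation Inequality

For a multilinear polynomial $G$ of degree at most $k$, put $\mathcal N(x)=\sum_S\partial_SG(x)^2$, including $S=\emptyset$. Let $x^0,\dots,x^h$ be points of the cube, each obtained from the previous one by flipping a new coordinate. The expansion below is a discrete form of Abel–Goncharov interpolation; compare Kung and Yan (2003).

**Lemma 11.** *If $h\le m$, then $G(x^0)^2\le4^DB/A$, where*

$$B=\sum_{t=0}^{h-1}\mathcal N(x^t)+\frac1\epsilon\min_{0\le t\le h}\mathcal N(x^t).$$

*Proof.* We first show that any $0\le t_1\le\dots\le t_{k+1}\le h$ satisfy

$$|G(x^0)|\le\sum_{j=0}^k2^j\sqrt{t_1\cdots t_j\,\mathcal N(x^{t_{j+1}})}.\tag{5}$$

Let $U_j$ be the first $t_j$ flipped coordinates. Taylor's formula gives

$$G(x^0)=\sum_{S\subseteq U_1}\pm2^{|S|}\partial_SG(x^{t_1}).$$

At stage $j$, set aside the terms with $|S|=j-1$, and expand every other term around $x^{t_{j+1}}$. By induction, the terms present at stage $j$ are $\pm2^{|S|}\partial_SG(x^{t_j})$, one for each $S\subseteq U_j$ with $|S\cap U_i|\ge i$ for all $i<j$. At stage $k+1$, the terms not set aside vanish, since they have $|S|>k$.

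A set that is set aside at stage $j+1$ has $j$ elements, and these can be listed with the $i$th in $U_i$. There are at most $t_1\cdots t_j$ such sets. Cauchy–Schwarz now gives (5).

Put $\ell_i=A^{2^{i-1}}$. Let $t_i$ be the first minimizer of $\mathcal N(x^t)$ over $0\le t\le h$ with $t<\ell_i$. This sequence is nondecreasing. There are two cases for the $j$th term of (5).

- If $\ell_{j+1}\le h$, then $\mathcal N(x^{t_{j+1}})\le B/\ell_{j+1}$ and $t_1\cdots t_j\le\ell_1\cdots\ell_j=\ell_{j+1}/A$.
- If $\ell_{j+1}>h$, then $\mathcal N(x^{t_{j+1}})\le\epsilon B$, and $t_1\cdots t_j\le\prod_{i\le k}\min\{\ell_i,m\}=1/(\epsilon A)$ by (1).

Every square root in (5) is thus at most $\sqrt{B/A}$. ∎

### C.2 Sliding the Wall

Name the vertices by their positions under $P$. Take $f$ multilinear and put $F(x)=f(cx)$. Let $\tau$ exchange coordinates $m$ and $m+1$. Then

$$F(x)-F(\tau x)=(x_m-x_{m+1})G(x),$$

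where

$$G=\partial_mF-\partial_{m+1}F+(x_m-x_{m+1})\,\partial_m\partial_{m+1}F.$$

The polynomial $G$ has degree at most $k$ and involves neither $x_m$ nor $x_{m+1}$. Differentiating this identity and applying Cauchy–Schwarz gives $\mathcal N(x)\le6\sum_{S\ne\emptyset}\partial_SF(x)^2$. By Lemma 6,

$$\mathbb E\mathcal N(X)\le C^D\operatorname{Var}_Pf.\tag{6}$$

Let $\pi$ be the law of $X$, and let $W$ be the set of configurations with a wall at edge $m$. For $x\in W$, let $h\le m$ be the length of the maximal constant run ending at position $m$. Obtain $x^t$ by flipping the last $t$ spins of that run, and define $B(x)$ as in Lemma 11. We claim that

$$\sum_{x\in W}\pi(x)B(x)\le8\,\mathbb E\mathcal N(X).\tag{7}$$

For $t<h$, the wall has simply moved to edge $m-t$, so $\pi(x^t)=\pi(x)$. That edge is the last wall of $x^t$ at or before $m$, so $x^t$ determines $(x,t)$. The first part of $B$ therefore contributes at most $\mathbb E\mathcal N$.

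If $h>1/\epsilon$, the second part of $B$ is at most the first. These configurations contribute at most another $\mathbb E\mathcal N$.

If $h\le1/\epsilon$, bound the minimum by $\mathcal N(x^h)$. Flipping the whole run removes one wall when $h=m$, and two walls otherwise. Thus $\pi(x)/\pi(x^h)$ is at most $2\epsilon$ or $4\epsilon^2$, respectively. The pair $(x^h,h)$ determines $x$, so the contribution is at most

$$\epsilon^{-1}\big(2\epsilon+\epsilon^{-1}\cdot4\epsilon^2\big)\,\mathbb E\mathcal N=6\,\mathbb E\mathcal N.$$

This proves (7). Since $\pi(W)=\epsilon$, Cauchy–Schwarz and Lemma 11 give

$$(\mathbb E_Pf-\mathbb E_{P'}f)^2\le4\epsilon\sum_{x\in W}\pi(x)G(x)^2\le32\cdot4^D\,\frac\epsilon A\,\mathbb E\mathcal N(X).$$

Together with (6), this is (2).

If $N\le C^{-D}A/\epsilon$, the answer $\mathbb E_{P'}f$ is admissible under both models for every query. The two models have different correct outputs at depth $m$, so no procedure succeeds on both. ∎

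## Appendix D. Proof of Theorem 3

**Necessity.** The exchanges at edges $m,\dots,p-m$ give at least $p/2$ models with distinct correct outputs. Fano's inequality and Lemma 7 give $n\ge\kappa\epsilon^{-1}\log p$. The exchange at edge $m$ and Pinsker's inequality give $n\ge\kappa R^{-m}\epsilon^{-2}$.

For sufficiency we may take $m=\lceil C\beta\rceil$. We follow Appendix B with different queries.

**Initial order.** If $p\ge32\epsilon^{-1/2}$, use Section B.1 unchanged. Otherwise let $L_0$ be the power of two in $(p/32,p/16]$, so that (4) still holds. Put $\zeta=1/5120$. For each pair $u,v$, let $Y^\circ$ be $Y$ with these two coordinates set to zero, and query

$$f=(1-Y_uY_v/c^2)\,g,\qquad g=\mathbf 1\Big\{\Big|\frac1p\sum_iY_i^\circ\Big|\le c(1-\zeta)\Big\}.$$

Since $p\ge C\beta$, Hoeffding's inequality gives two facts. With no wall, $g=1$ has probability at most $\epsilon$. With a single wall at least $\zeta p$ from both ends, it has probability at least $1-\epsilon$.

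Now $\mathbb Ef=2\,\mathbb E[g\,\mathbf 1\{X_u\ne X_v\}]$ and $p\epsilon\le32\sqrt\epsilon$. Hence

$$d(u,v)-3\zeta p\le\frac{\mathbb Ef}{2\epsilon}\le d(u,v),\qquad \mathbb Ef^2\le Cp\epsilon.$$

Precision $C/\epsilon$ thus estimates every distance to within $4\zeta p\le L_0/40$. The anchor construction of Section B.1 then applies.

**Refinement.** Use the windows of Section B.2. By Hoeffding's inequality, there is a power of two $\ell_0$, depending only on $q$, such that

$$\mathbb P\big(|w_\ell(Y^\circ)-c\,w_\ell(X)|\ge c/48\ \big|\ X\big)\le e^{-\kappa\ell}\quad(\ell\ge\ell_0),\qquad \sum_{\ell\ge\ell_0}e^{-\kappa\ell}\le0.01.$$

Choose the constant in $m$ so that $\Lambda\ge\ell_0$ and $e^{-\kappa\Lambda}\le\epsilon$. This is possible because $\Lambda\ge m/48$. Put $\ell_*=\max\{L,\ell_0\}$, and query $f=(Y_u-Y_v)g$, where now

$$g=\mathbf 1\{w_\ell(Y^\circ)\ge c/48\text{ for every power of two }\ell\in[\ell_*,\Lambda]\}.$$

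Suppose $u$ is left of $v$, and a wall between them is the only wall in $Z_\Lambda$. If it is good and $\sigma=1$, then $g=1$ with probability at least $0.99$. If $\sigma=-1$, this probability is at most $0.01$. Therefore

$$\mathbb Ef=c\,\mathbb E[(X_u-X_v)g]\ge c\epsilon L\Big(\frac{0.99(1-18\Lambda\epsilon)}4-0.04-144\Lambda\epsilon\Big)\ge\frac{c\epsilon L}{10}.$$

Splitting according to the largest wall-free $Z_\ell$ gives

$$\mathbb Eg\le18\epsilon\ell_*+\sum_{\ell\ge\ell_*}36\epsilon\ell\,e^{-\kappa\ell}+e^{-\kappa\Lambda}\le C\epsilon L.\tag{8}$$

Since $f^2\le4g$, precision $C/(\epsilon L)$ suffices in this round. The precisions sum to $C/\epsilon$. ∎

## Appendix E. Proof of Theorem 4

We show that the law of the moment vector barely changes when one sample is altered. The use of entropy to obtain approximate shift invariance goes back to Kaimanovich and Vershik (1983).

Encode samples as $z\in\{0,1\}^p$, and put $\psi(z)=(\prod_{i\in S}z_i)_{1\le|S|\le D}$. This vector has at most $p^D$ coordinates. Knowing the empirical moments is equivalent to knowing the sum of $\psi$ over the samples.

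Take $P$ and $P'$ as in Theorem 2, and replace the samples from $P$ by samples from $P'$ one at a time. At each step, $h-1=\lceil(n-1)/2\rceil$ of the other samples have a common law $Q\in\{P,P'\}$. Let $U$ be the sum of their feature vectors. For integer vectors $v$, define

$$\|v\|_*=d_{\rm TV}(U,U+v).$$

This function is symmetric and subadditive. By Lemma 7, the step changes the law of the total by at most $\epsilon\max_{z,z'}\|\psi(z)-\psi(z')\|_*$.

Let $Z\sim Q$ be independent of $U$, and put $\Sigma=U+\psi(Z)$. Its $h$ summands are independent and identically distributed, so

$$h\,I(Z;\Sigma)\le H(\Sigma)\le p^D\log(h+1).$$

By Pinsker's inequality, $\Delta(z)=d_{\rm TV}(U+\psi(z),\Sigma)$ satisfies

$$\mathbb E\Delta(Z)\le\eta:=\sqrt{p^D\log(n+1)/n}.$$

Fix $S$ with $1\le|S|\le D$. For $B\subseteq S$, let $z^B$ equal the indicator of $B$ on $S$ and agree with $z$ elsewhere. Under $Q$, each pattern on $S$ has conditional probability at least $q^D$ given the other coordinates. Hence some $z$ satisfies $\sum_B\Delta(z^B)\le q^{-D}\eta$. For this $z$, put

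$$v_S=\sum_{B\subseteq S}(-1)^{|S\setminus B|}\psi(z^B).$$

Pairing positive with negative terms gives $\|v_S\|_*\le q^{-D}\eta$.

The coordinate of $v_S$ at $S$ is $1$. Its coordinates at strict supersets of $S$ are $0$ or $1$, and all others vanish. The standard basis vectors therefore satisfy

$$\|e_S\|_*\le q^{-D}\eta+\sum_{S'\supsetneq S}\|e_{S'}\|_*.$$

There are at most $\sum_{i\le D}2^{i-1}p^i\le(2p)^D$ strictly increasing chains of nonempty sets of size at most $D$. Iterating gives $\sum_S\|e_S\|_*\le(2p/q)^D\eta$, and this sum bounds every $\|\psi(z)-\psi(z')\|_*$.

The two laws of the moment vector are thus within $n\epsilon(2p/q)^D\eta$ in total variation. Success probability $2/3$ under both requires this quantity to be at least $1/3$, which is the stated bound. ∎

## Appendix F. Proof of Theorem 5

**Necessity.** Exchanging the endpoints of an edge changes the vertex bipartition of that edge and of no other. Different edges therefore give different trees. Apply Lemma 7 and Fano's inequality first to all $p-1$ edges, and then to the $\lambda$ leaf edges with $m=1$. When the number of alternatives is bounded, use Pinsker's inequality instead.

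For sufficiency, split the samples into three batches and put $s=\lfloor\epsilon^{-1/2}/50\rfloor$.

**Candidates.** By Lemma 8, the first batch estimates $\min\{d,12s\}$ to within $s$. Call a sequence of distinct vertices $v_{-7s},\dots,v_{7s}$ a *candidate* if:

- at most $23s$ vertices $w$ have $\hat d(v_0,w)\le10s$;
- $\hat d(v_0,v_i)\le|i|+s$ for every $i$;
- every $w$ with $\hat d(v_0,w)\le4s$ is *central*, meaning that $w=v_i$ for some $|i|\le5s$.

There are at most $p(23s)^{14s}$ candidates. The subtree spanned by a candidate lies within distance $9s$ of $v_0$, so it has at most $23s$ edges.

Call $v_0$ *plain* if all vertices within distance $11s$ of it have degree two. The true path centered at a plain vertex is a candidate.

**Tests.** Fix a candidate and an index $-5s\le i<5s$. Let $W_\ell$ be the average of $Y$ over the $\ell$ entries before $v_i$, minus its average over the $\ell$ entries after $v_{i+1}$. Let $g_i$ indicate that $|W_\ell|\ge c$ for all powers of two $\ell\in[\ell_0,s]$, where $\ell_0$ is a large constant. Put

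$$f_i=(Y_{v_i}-Y_{v_{i+1}})(Y_{v_{-7s}}-Y_{v_{7s}})\,g_i.$$

For the true path at a plain vertex, the argument for (8) gives $\mathbb Eg_i\le C_0\epsilon$, with $C_0$ depending only on $q$. A single wall between $v_i$ and $v_{i+1}$ makes $g_i=1$ with probability at least $0.9$. Thus

$$\mathbb Ef_i\ge4c^2\epsilon\big(0.9(1-14s\epsilon)-14s\epsilon\big)\ge3c^2\epsilon.$$

For an arbitrary candidate, project each vertex to its nearest point on the path of $T$ from $v_{-7s}$ to $v_{7s}$. A single wall in the spanned subtree can contribute positively to $\mathbb Ef_i$ only if the projection of $v_i$ strictly precedes that of $v_{i+1}$. If it does not, then

$$\mathbb Ef_i\le4c^2(23s\epsilon)^2\le c^2\epsilon.$$

Using the second batch, accept a candidate if, for every $i$, the empirical mean of $g_i$ is at most $2C_0\epsilon$ and that of $f_i$ is at least $2c^2\epsilon$.

If $\mathbb Eg_i>4C_0\epsilon$, the first test passes with probability at most $e^{-\kappa n\epsilon}$. Otherwise $\mathbb Ef_i^2\le64C_0\epsilon$ and $|f_i|\le4$. Bernstein's inequality then bounds each relevant deviation by $2e^{-\kappa n\epsilon}$. A union bound over candidates needs $n\ge C\epsilon^{-1}(\log p+s\log s)$, which is within the stated budget. So with probability at least $0.9$, every true path at a plain vertex is accepted, and every accepted candidate has strictly increasing projections on its central vertices.

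**Accepted candidates are correct at their center.** The path in $T$ from $v_0$ to $v_1$ has length at most $3s$, so all its vertices are central. It contains the projections of both endpoints. Since projection is injective on central vertices, $v_0$ and $v_1$ equal their own projections. By monotonicity, no vertex lies between them, so they are adjacent. The same holds for $v_{-1}$ and $v_0$.

Any further neighbor of $v_0$ would be central and would project to $v_0$, which is impossible. Hence the neighbors of $v_0$ are exactly $v_{-1}$ and $v_1$.

**The remaining edges.** We now know the neighbors of a set of vertices that includes all plain ones. The tree is a union of fewer than $2\lambda$ paths whose interior vertices have degree two. At most $48\lambda s$ vertices therefore remain.

The third batch estimates all correlations among them to within $c^2\epsilon/4$, using $C\epsilon^{-2}\log(\lambda s)$ samples. Declare an edge when its estimate exceeds $c^2(1-3\epsilon)$. This separates distance one from all larger distances, and so completes $T$. ∎
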